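\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[round]{natbib}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact coupling-dependent rates for bilinear saddle point problems:\\ alternating and simultaneous approaches}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine the best linear rate at which gradient methods can solve $\min_x\max_y F(x)+\ip{Ax}{y}-G(y)$ when the matrix $A$ is known. Let $\mu_F,\mu_G\ge0$ and $L_F,L_G$ be the strong convexity and smoothness constants, and put
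\[
\rho_F=1-\sqrt{\tfrac{\mu_FL_G+\lambda_{\min}(A^TA)}{L_FL_G+\lambda_{\min}(A^TA)}},\qquad
\rho_G=1-\sqrt{\tfrac{\mu_GL_F+\lambda_{\min}(AA^T)}{L_FL_G+\lambda_{\min}(AA^T)}}.
\]
We construct an alternating primal-dual method whose primal-dual gap and squared error are $\bigO(\max\{\rho_F,\rho_G\}^{2k})$ after $k$ evaluations of each gradient. In high dimension no deterministic method has a smaller factor. The factor is never larger than the square of the one obtained by He and Fang. For nonsingular $A$ it is strictly smaller than the triple momentum factor, and it is less than one even when $\mu_F=\mu_G=0$. We also prove that methods which evaluate the two gradients simultaneously cannot reach this rate in general, and we find their exact rate when $F$ and $G$ have the same constants.
\end{abstract}

\section{Introduction}

This paper is concerned with the smooth convex-concave saddle point problem
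\begin{equation}\label{prob}
\min_{x\in\R^n}\max_{y\in\R^m}\ \cL(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
in which $A\in\R^{m\times n}$ is given and the convex functions $F$ and $G$ are accessed through their gradients. The coupling is often regarded as an obstacle to fast convergence. It is also a source of curvature, as two examples illustrate.

\textbf{Policy evaluation.} In the saddle point form of the projected Bellman error \citep{Du2017}, the matrix $A$ is square and is normally assumed nonsingular. The regularizer $F$ may be very weak or absent.

\textbf{Regularized learning.} The problem $\min_xF(x)+G^*(Ax)$, with loss $G^*$ and data matrix $A$, is the primal form of \eqref{prob}. With more samples than features, $A$ typically has full column rank. Linear convergence is then possible without strong convexity of $F$ \citep{DuHu2019}.

For minimizing a single $\mu$-strongly convex and $L$-smooth function, the best linear rate is known exactly. Nesterov's method guarantees a squared error $\bigO((1-\sqrt{\mu/L})^k)$ \citep{Nesterov2004}. The triple momentum method (TMM) of \citet{VanScoy2018} improves this to $\bigO((1-\sqrt{\mu/L})^{2k})$, and \citet{Drori2022} showed that no deterministic method does better. \citet{Taylor2023} found the optimal method for every finite $k$, and \citet{Upadhyaya2026} extended it to composite minimization.

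To state the corresponding question for \eqref{prob}, let $\sigma_F^2=\lambda_{\min}(A^TA)$ and $\sigma_G^2=\lambda_{\min}(AA^T)$. The following assumption holds throughout.

\begin{assumption}\label{ass}
The function $F$ is $\mu_F$-strongly convex and $L_F$-smooth with $0\le\mu_F<L_F$, the function $G$ is $\mu_G$-strongly convex and $L_G$-smooth with $0\le\mu_G<L_G$, and
\[
\delta_F:=\mu_F+\sigma_F^2/L_G>0,\qquad \delta_G:=\mu_G+\sigma_G^2/L_F>0 .
\]
\end{assumption}

This covers all smooth strongly convex-strongly concave problems, since a smoothness constant can always be enlarged. For such problems, \citet[Theorem 1]{HeFang2025} gave a Nesterov-type method that uses one gradient of $F$, one gradient of $G$ and one linear solve per iteration. Its primal-dual gap and squared error are
\begin{equation}\label{HF}
\bigO(\rho_0^k),\qquad \rho_0=1-\min\big\{\sqrt{\mu_F/L_F},\sqrt{\mu_G/L_G}\big\}.
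\end{equation}
We work in their cost model: gradient evaluations are counted, and linear algebra with $A$ is not.

Another line of work uses $A$ only through matrix-vector products and determines complexity up to constant factors. \citet{Kovalev2022} and \citet{Thekumparampil2022} matched the lower bound of \citet{Zhang2022}. The result closest to ours is due to \citet{Borodich2025}, from whom we take the quantities $\delta_F$ and $\delta_G$. Outside the very well-conditioned regime, they proved that the optimal numbers of evaluations of $\nabla F$ and $\nabla G$ have the orders $\sqrt{L_F/\delta_F}\ln\frac1\varepsilon$ and $\sqrt{L_G/\delta_G}\ln\frac1\varepsilon$. Further order-optimal methods appear in \citet{LiGrigas2026} and \citet{LeeRyuYun2026}. Tools from robust control have also been used to synthesize methods for equality constrained problems \citep{Gramlich2022,Ozaslan2025}. To our knowledge, these works leave open the exact convergence factor for \eqref{prob} and its dependence on $A$. We show that it is governed by
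\begin{equation}\label{rho}
\rho_F=1-\sqrt{\frac{\mu_FL_G+\sigma_F^2}{L_FL_G+\sigma_F^2}},\qquad
\rho_G=1-\sqrt{\frac{\mu_GL_F+\sigma_G^2}{L_FL_G+\sigma_G^2}},\qquad
\rho_*=\max\{\rho_F,\rho_G\}.
\end{equation}
Table \ref{tab1} places the resulting bounds next to the earlier ones.

\begin{table}[t]
\centering\small
\caption{Gradient evaluations for accuracy $\varepsilon$. The first two rows need only products with $A$ and $A^T$. The others use linear solves.}\label{tab1}
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{p{0.31\textwidth}p{0.61\textwidth}}
\hline
Reference & Complexity\\\hline
\citet{Kovalev2022}, \citet{Thekumparampil2022} & $\bigO\big(\big(\sqrt{L_F/\mu_F}+\|A\|/\sqrt{\mu_F\mu_G}+\sqrt{L_G/\mu_G}\big)\ln\frac1\varepsilon\big)$ of each\\
\citet{Borodich2025} & $\Theta\big(\sqrt{L_F/\delta_F}\ln\frac1\varepsilon\big)$ of $\nabla F$ and $\Theta\big(\sqrt{L_G/\delta_G}\ln\frac1\varepsilon\big)$ of $\nabla G$\\
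\citet{HeFang2025} & $\frac{\ln(1/\varepsilon)}{\ln(1/\rho_0)}+\bigO(1)$ of each\\
Theorem \ref{main} & $\frac{\ln(1/\varepsilon)}{2\ln(1/\rho_*)}+\bigO(1)$ of each\\
Corollary \ref{cor} & exactly $\frac{\ln(1/\varepsilon)}{2\ln(1/\rho_F)}+\bigO(1)$ if only $\nabla F$ is counted, and likewise for $\nabla G$\\\hline
\end{tabular}
\end{table}

\textbf{Main contributions.} If $G=\frac{L_G}2\|\cdot\|^2$ is known, then $y$ can be eliminated, which adds the curvature $A^TA/L_G$ to $F$. This explains why $\rho_F$ is a barrier. The difficulty is to collect all of this curvature when $G$ is unknown and nonquadratic, using one gradient of $G$ per iteration, while doing the same for the other variable.

\begin{itemize}
\item[(a)] \textbf{An exactly optimal rate.} We give an alternating method that replaces \eqref{HF} by $\bigO(\rho_*^{2k})$, with an explicit constant independent of $\|A\|$ (Theorem \ref{main}), and a matching lower bound (Theorem \ref{lower}). Always $\rho_*\le\rho_0$. For nonsingular $A$ the inequality is strict, and $\rho_*$ stays away from $1$ as $\mu_F,\mu_G\to0$.
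\item[(b)] \textbf{The complexity of each gradient.} A variant evaluates the better conditioned gradient the optimal number of times, and the other at most four times its optimal number, up to additive constants (Theorem \ref{sep}). Together with (a), this gives the exact leading term for each gradient.
\item[(c)] \textbf{The need for alternation.} For $A=\sigma\I_n$ with $\sigma>0$, every deterministic method that evaluates the two gradients simultaneously, as that of He and Fang does, has a strictly worse factor. We find the best such factor when $F$ and $G$ have equal constants (Theorem \ref{sim}). A benefit of alternation was known for particular schemes such as gradient descent-ascent \citep{LeeChoYun2024}.
\end{itemize}

\textbf{Notations:} Norms are Euclidean, and $M[z]=\ip{Mz}{z}$ for a symmetric matrix $M$. We write $z=(x,y)$, $\Delta_F=L_F-\mu_F$ and $\Delta_G=L_G-\mu_G$. The phrase ``by symmetry'' refers to the exchange $(F,x,A)\leftrightarrow(G,y,-A^T)$. For $\theta\in(0,1]$ let
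\begin{equation}\label{phichi}
\varphi(\theta)=\frac{(1-\theta)^2}{\theta(2-\theta)},\qquad \chi(\theta)=\frac{\theta(4-\theta^2)}4,\qquad\text{so that}\qquad \frac1{\chi(\theta)}-\varphi(\theta)=1+\frac1{\theta(2+\theta)} .
\end{equation}
The function $\varphi$ decreases from $+\infty$ to $0$, and \eqref{rho} says that
\begin{equation}\label{phirho}
\varphi(\rho_F)=\delta_F/\Delta_F,\qquad\varphi(\rho_G)=\delta_G/\Delta_G .
\end{equation}

Since $\delta_G>0$, either $G^*$ is finite everywhere or $A$ is onto. In both cases the range of $A$ meets the relative interior of $\operatorname{dom}G^*$. Moreover $F+G^*\circ A$ is $\delta_F$-strongly convex. Fenchel duality therefore gives a saddle point $z^*=(x^*,y^*)$ with $x^*$ unique, and $y^*$ is unique by symmetry. It is characterized by
\begin{equation}\label{kkt}
\nabla F(x^*)=-A^Ty^*,\qquad\nabla G(y^*)=Ax^*.
\end{equation}
By \eqref{kkt}, the primal-dual gap is a sum of two Bregman distances. Hence
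\begin{equation}\label{gap}
\tfrac{\mu_F}2\|x-x^*\|^2+\tfrac{\mu_G}2\|y-y^*\|^2\le\cL(x,y^*)-\cL(x^*,y)\le\tfrac{L_F}2\|x-x^*\|^2+\tfrac{L_G}2\|y-y^*\|^2 .
\end{equation}

\textbf{Organization:} The algorithm and its analysis occupy Section \ref{sec2}. Section \ref{sec3} contains the lower bounds and the study of simultaneous methods. Section \ref{sec4} evaluates the rates on examples, and Section \ref{sec5} lists open questions.

\section{Alternating triple momentum primal-dual gradient algorithm}\label{sec2}

Define the linear maps
\[
U_Fz=\mu_Fx+A^Ty,\quad T_Fz=L_Fx+A^Ty,\quad U_Gz=\mu_Gy-Ax,\quad T_Gz=L_Gy-Ax .
\]
Let $P_F$, $P_G$ and $P$ be the symmetric matrices given by
\[
P_F[z]=\tfrac1{\Delta_F}\ip{U_Fz}{T_Fz},\qquad P_G[z]=\tfrac1{\Delta_G}\ip{U_Gz}{T_Gz},\qquad P=P_F+P_G .
\]
For a factor $\theta\in(0,1)$ put $W_F=\frac12(U_F+(1-\theta^2)T_F)$ and $W_G=\frac12(U_G+(1-\theta^2)T_G)$.

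The method stores an estimate $z=(x,y)$, two weights $\alpha,\beta>0$, and the most recent query points $\bar x,\bar y$ with their gradients. An \emph{$F$-step with factor $\theta$} keeps $\bar y$ and $\beta$, sets $\alpha^+=\alpha/\theta^2$, and computes
\begin{equation}\label{Fstep}
\left\{\begin{aligned}
\bar x^+&=x+\tfrac{\theta^2}{\Delta_F}\big(L_F(\bar x-x)-\nabla F(\bar x)-A^Ty\big),\\
d_F&=\nabla F(\bar x^+)+A^Ty+\mu_F(x-\bar x^+),\\
z^+&=z-\tfrac{\alpha^+}{\Delta_F}(\alpha^+P_F+\beta P_G)^{-1}W_F^Td_F .
\end{aligned}\right.
\end{equation}
A \emph{$G$-step with factor $\theta$} keeps $\bar x$ and $\alpha$, sets $\beta^+=\beta/\theta^2$, and computes
\begin{equation}\label{Gstep}
\left\{\begin{aligned}
\bar y^+&=y+\tfrac{\theta^2}{\Delta_G}\big(L_G(\bar y-y)-\nabla G(\bar y)+Ax\big),\\
d_G&=\nabla G(\bar y^+)-Ax+\mu_G(y-\bar y^+),\\
z^+&=z-\tfrac{\beta^+}{\Delta_G}(\alpha P_F+\beta^+P_G)^{-1}W_G^Td_G .
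\end{aligned}\right.
\end{equation}
Each step needs one new gradient. For $A=0$ and $\theta=\rho_F$, the recursion \eqref{Fstep} is TMM. The scheme departs from that of \citet{HeFang2025} in two further respects.

1) \textbf{A metric that depends on the coupling.} Each gradient corrects both $x$ and $y$, in the metric $\alpha P_F+\beta P_G$. This metric contains the curvature supplied by $A$.

2) \textbf{Staggered weights.} The two weights overtake each other in turn. In the basic method, the resting weight is the geometric mean of the old and new values of the moving one. This cancels the only indefinite term in the analysis.

\begin{algorithm}[h]
\caption{Alternating Triple Momentum Primal-Dual Gradient Method}\label{alg}
\textbf{Input:} $\bar x_0\in\R^n$, $\bar y_0\in\R^m$, the matrix $A$, and $\mu_F,L_F,\mu_G,L_G$.

\textbf{Parameters:} $\rho\in(0,1)$ and an integer $J\ge1$. The basic choice is $\rho=\rho_*$, $J=1$.

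\textbf{Initialization:} Set $(\alpha,\beta)=(\rho,1)$ and $(\bar x,\bar y)=(\bar x_0,\bar y_0)$. Find $z_0$ from the nonsingular system
\[T_Fz_0=L_F\bar x_0-\nabla F(\bar x_0),\qquad T_Gz_0=L_G\bar y_0-\nabla G(\bar y_0).\]

\textbf{For} $k=0,1,\dots,K-1$ \textbf{do}

\qquad Starting from $z_k$, perform $J$ successive $F$-steps \eqref{Fstep} with factor $\rho^{1/J}$.

\qquad Perform one $G$-step \eqref{Gstep} with factor $\rho$, and call the resulting estimate $z_{k+1}$.

\textbf{end}

\textbf{Output:} $z_K=(x_K,y_K)$.
\end{algorithm}

After $k$ iterations the weights are $(\rho^{1-2k},\rho^{-2k})$, and after every step $\alpha/\beta\in[\rho,1/\rho]$. For $J=1$ the loop inverts only the two fixed matrices $P_F+\rho P_G$ and $\rho P_F+P_G$, which can be factorized in advance.

The analysis rests on an energy that does not increase although the weights grow geometrically. Put $p(a)=\nabla F(a)-\mu_Fa$ and $q(a)=L_Fa-\nabla F(a)$, so that $p(a)+q(a)=\Delta_Fa$. Let
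\[
I_F(a,b)=F(a)-F(b)-\ip{\nabla F(b)}{a-b}-\tfrac{\mu_F}2\|a-b\|^2-\tfrac1{2\Delta_F}\|p(a)-p(b)\|^2 .
\]
Set $\psi_F(a)=I_F(a,x^*)$, define $\psi_G$ in the same way, and let
\begin{equation}\label{energy}
\cE=\alpha\psi_F(\bar x)+\beta\psi_G(\bar y)+(\alpha P_F+\beta P_G)[z-z^*].
\end{equation}
For $A=0$ this is a weighted sum of two copies of the known Lyapunov function of TMM \citep{Cyrus2018,Taylor2023}. For $A\ne0$, the matrices $P_F$ and $P_G$ are individually indefinite.

Our first lemma is a known inequality, the one behind the weighted off-by-one constraint of \citet{Lessard2016}.

\begin{lemma}\label{interp}
We have $\psi_F\ge0$. For all $a,b\in\R^n$ and $\theta\in[0,1]$,
\[
\psi_F(a)-\theta^2\psi_F(b)\le\tfrac1{\Delta_F}\ip{p(a)-p(x^*)}{q(a)-\theta^2q(b)-(1-\theta^2)q(x^*)} .
\]
\end{lemma}
\begin{proof}
The function $F-\frac{\mu_F}2\|\cdot\|^2$ is convex and $\Delta_F$-smooth, with gradient $p$. Hence $I_F\ge0$ by \citet[Theorem 2.1.5]{Nesterov2004}. Expanding the definitions gives
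\begin{align*}
\psi_F(a)-\psi_F(b)+I_F(b,a)&=\ip{p(a)-p(x^*)}{a-b}-\tfrac1{\Delta_F}\ip{p(a)-p(x^*)}{p(a)-p(b)}\\
&=\tfrac1{\Delta_F}\ip{p(a)-p(x^*)}{q(a)-q(b)} .
\end{align*}
Drop $I_F(b,a)$. Then add $\theta^2$ times the resulting inequality to $1-\theta^2$ times its case $b=x^*$.
\end{proof}

For $z=(x,y)$ we abbreviate $w=y-Ax/L_G$, and we put $\nu=\mu_GL_G/\Delta_G\ge0$. Since $T_Fz=U_Fz+\Delta_Fx$, $T_Gz=L_Gw$ and $U_Gz=\mu_Gw-\frac{\Delta_G}{L_G}Ax$, we have
\begin{equation}\label{PFPG}
P_F[z]=\tfrac1{\Delta_F}\|U_Fz\|^2+\ip{U_Fz}{x},\qquad P_G[z]=\nu\|w\|^2-\ip{Ax}{w}.
\end{equation}
The next lemma shows that the steps are well defined and that the energy controls the error.

\begin{lemma}\label{metric}
\emph{(i)} $P[z]\ge\max\{\delta_F\|x\|^2,\delta_G\|y\|^2\}$ for all $z$.

\emph{(ii)} If $\alpha,\beta>0$ and $t:=\min\{\alpha/\beta,\beta/\alpha\}\ge\min\{\rho_F,\rho_G\}$, then
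\[\tfrac12\min\{\alpha,\beta\}P\preceq\alpha P_F+\beta P_G\preceq(\alpha+\beta)P .\]
\end{lemma}
\begin{proof}
Let $u=U_Fz$. Then $\ip{u}{x}-\ip{Ax}{w}=\mu_F\|x\|^2+\|Ax\|^2/L_G\ge\delta_F\|x\|^2$. For $a,b>0$, using \eqref{PFPG} and then minimizing over $u$, we get
\begin{equation}\label{ab}
(aP_F+bP_G)[z]\ge\tfrac a{\Delta_F}\|u\|^2+(a-b)\ip ux+b\delta_F\|x\|^2\ge b\Big(\delta_F-\frac{(a-b)^2}{4ab}\Delta_F\Big)\|x\|^2 .
\end{equation}
The case $a=b=1$ and symmetry give (i).

For (ii), take $a=\alpha-\frac12\min\{\alpha,\beta\}$ and $b=\beta-\frac12\min\{\alpha,\beta\}$. Then $(a-b)^2/(4ab)=\varphi(t)$. If $t\ge\rho_F$, then \eqref{ab} and \eqref{phirho} give $aP_F+bP_G\succeq0$, which is the lower bound. The case $t\ge\rho_G$ follows by symmetry. The lower bound with $\alpha$ and $\beta$ exchanged gives $\beta P_F+\alpha P_G\succeq0$, which is the upper bound.
\end{proof}

Both the upper and the lower complexity bounds come from one identity. For $\theta\in(0,1)$ and vectors $u,v$,
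\begin{equation}\label{Phi}
\begin{aligned}
\Phi_\theta(u,v)&:=\tfrac1\theta\ip u{u+v}-\tfrac1{4\theta}\big\|u+(1-\theta^2)(u+v)\big\|^2\\
&\phantom{:}=\ip{u-\varphi(\theta)v}{v}+\chi(\theta)\|u-\varphi(\theta)v\|^2 .
\end{aligned}
\end{equation}
Indeed, both expressions expand to $\chi(\theta)\|u\|^2+\frac{\theta(3-\theta^2)}2\ip uv-\frac{(1-\theta^2)^2}{4\theta}\|v\|^2$.

\begin{lemma}\label{step}
Consider an $F$-step with factor $\theta$ for which $H:=\alpha^+P_F+\beta P_G\succ0$. Put
\[
\omega=\theta\beta/\alpha,\qquad\gamma=\chi(\theta)/\Delta_F,\qquad\ell=\mu_F-\varphi(\theta)\Delta_F,\qquad B=\ell\I_n+A^TA/L_G .
\]
The step does not increase $\cE$ provided that, for all $x$ and $w$,
\begin{equation}\label{S}
S(x,w):=B[x]+\gamma\|Bx+A^Tw\|^2+\omega\nu\|w\|^2+(1-\omega)\ip{Ax}w\ge0 .
\end{equation}
In particular, $\cE$ does not increase in an $F$-step with $\alpha=\theta\beta$ and $\theta\ge\rho_F$, nor in a $G$-step with $\beta=\theta\alpha$ and $\theta\ge\rho_G$.
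\end{lemma}
\begin{proof}
Write $e=z-z^*$, $c=1-\theta^2$ and $\eta=\alpha^+/\Delta_F$. The first two lines of \eqref{Fstep} read
\[
\Delta_F\bar x^+=T_Fz-U_Fz+\theta^2\big(q(\bar x)-T_Fz\big),\qquad p(\bar x^+)=d_F-U_Fz .
\]
Subtracting the second from the first gives $q(\bar x^+)-\theta^2q(\bar x)=cT_Fz-d_F$. By \eqref{kkt}, $p(x^*)=-U_Fz^*$ and $q(x^*)=T_Fz^*$. Lemma \ref{interp} therefore yields
\[
\psi_F(\bar x^+)-\theta^2\psi_F(\bar x)\le\tfrac1{\Delta_F}\ip{d_F-U_Fe}{cT_Fe-d_F}
=\tfrac1{\Delta_F}\big(2\ip{W_Fe}{d_F}-\|d_F\|^2\big)-cP_F[e].
\]
Multiplying by $\alpha^+$ and using $c\alpha^+=\alpha^+-\alpha$, we obtain
\begin{equation}\label{half1}
\alpha^+\big(\psi_F(\bar x^+)+P_F[e]\big)-\alpha\big(\psi_F(\bar x)+P_F[e]\big)\le\eta\big(2\ip{W_Fe}{d_F}-\|d_F\|^2\big).
\end{equation}

Suppose for the moment that $H\succeq\eta W_F^TW_F$, or equivalently $\eta W_FH^{-1}W_F^T\preceq\I_n$. Since $z^+-z^*=e-\eta H^{-1}W_F^Td_F$,
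\begin{equation}\label{half2}
H[z^+-z^*]-H[e]=-2\eta\ip{W_Fe}{d_F}+\eta^2(W_FH^{-1}W_F^T)[d_F]\le-\eta\big(2\ip{W_Fe}{d_F}-\|d_F\|^2\big).
\end{equation}
The left sides of \eqref{half1} and \eqref{half2} add up to the change of $\cE$, which is thus nonpositive.

It remains to check that $H\succeq\eta W_F^TW_F$. For an arbitrary $z$, apply \eqref{Phi} with $u=U_Fz$ and $v=\Delta_Fx$, and divide by $\Delta_F$:
\begin{equation}\label{PW}
\tfrac1\theta\Big(P_F[z]-\tfrac1{\Delta_F}\|W_Fz\|^2\Big)=\ip{\ell x+A^Ty}{x}+\gamma\|\ell x+A^Ty\|^2 .
\end{equation}
Here $\ell x+A^Ty=Bx+A^Tw$. Adding $\omega P_G[z]$ from \eqref{PFPG} gives
\[
H[z]-\eta\|W_Fz\|^2=\tfrac\alpha\theta S(x,w)\ge0 .
\]

Finally, let $\alpha=\theta\beta$ and $\theta\ge\rho_F$. Then $H\succ0$ by Lemma \ref{metric}. Also $\omega=1$, so the last term of $S$ vanishes, and $B\succeq(\delta_F-\varphi(\theta)\Delta_F)\I_n\succeq0$ by \eqref{phirho}. Thus \eqref{S} holds. The claim on $G$-steps follows by symmetry.
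\end{proof}

We can now prove the main result. Let
\[D_0=\Delta_F\|\bar x_0-x^*\|^2+\Delta_G\|\bar y_0-y^*\|^2 .\]

\begin{theorem}\label{main}
Run Algorithm \ref{alg} with $\rho=\rho_*$ and $J=1$. For every $k\ge0$, the point $(x_k,y_k)$ costs $k+1$ evaluations of each gradient and satisfies
\begin{equation}\label{rates}
\begin{aligned}
\cL(x_k,y^*)-\cL(x^*,y_k)&\le2\Big(\frac{L_F}{\delta_F}+\frac{L_G}{\delta_G}\Big)D_0\,\rho^{2k-1},\\
\max\big\{\delta_F\|x_k-x^*\|^2,\ \delta_G\|y_k-y^*\|^2\big\}&\le4D_0\,\rho^{2k-1}.
\end{aligned}
\end{equation}
\end{theorem}
\begin{proof}
Every $F$-step starts with $\alpha=\rho\beta$ and every $G$-step starts with $\beta=\rho\alpha$. By Lemma \ref{step}, the energy $\cE_k$ after $k$ iterations is at most $\cE_0$.

To bound $\cE_0$, let $e=z_0-z^*$. The initialization gives $T_Fe=q(\bar x_0)-q(x^*)$. Lemma \ref{interp} with $\theta=0$, followed by the monotonicity of $p$, shows that
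\[
\psi_F(\bar x_0)+\tfrac1{\Delta_F}\|T_Fe\|^2\le\ip{\bar x_0-x^*}{q(\bar x_0)-q(x^*)}\le\Delta_F\|\bar x_0-x^*\|^2 .
\]
The same holds for $G$. From the definition of $P$,
\[P[e]=\tfrac1{\Delta_F}\|T_Fe\|^2+\tfrac1{\Delta_G}\|T_Ge\|^2-L_F\|x_0-x^*\|^2-L_G\|y_0-y^*\|^2 .\]
Consequently
\begin{equation}\label{init}
\psi_F(\bar x_0)+\psi_G(\bar y_0)+P[z_0-z^*]\le D_0 .
\end{equation}
Applying Lemma \ref{metric}(ii) at both ends, with $\psi_F,\psi_G\ge0$, we find
\[
\tfrac12\rho^{1-2k}P[z_k-z^*]\le\cE_k\le\cE_0\le2D_0 .
\]
Lemma \ref{metric}(i) gives the second estimate in \eqref{rates}, and \eqref{gap} then gives the first.
\end{proof}

\begin{remark}
The factor per iteration is $\rho_*^2\le\rho_0^2$, so the exponent in \eqref{HF} is at least doubled for every $A$. The value $\rho_0^2$ is the optimal factor for the uncoupled problem. Theorem \ref{main} goes strictly below it whenever $A$ is nonsingular. It also does so when $L_F/\mu_F>L_G/\mu_G$ and $A$ has full column rank, and in the symmetric case. The gain is unbounded: for fixed nonsingular $A$ and $\mu_F,\mu_G\to0$, we have $\rho_0\to1$, while $\rho_*\to1-\sigma_F/\sqrt{L_FL_G+\sigma_F^2}$. As with TMM, the constant in front involves the condition numbers. It enters the iteration count only as an additive term.
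\end{remark}

When $\rho_F\ne\rho_G$, the better conditioned function can be queried less often. By symmetry we may suppose that this function is $G$.

\begin{theorem}\label{sep}
Let $\rho_G\le\rho_F$, and define $\tilde\rho\in(0,1)$ by $\varphi(\tilde\rho)\Delta_F=\mu_F+\sigma_F^2/(3L_G)$. Run Algorithm \ref{alg} with $\rho=\rho_G$ and $J=\lceil\ln\rho_G/\ln\tilde\rho\rceil$. Then \eqref{rates} holds with $\rho=\rho_G$. The point $z_k$ costs $k+1$ evaluations of $\nabla G$ and $Jk+1$ evaluations of $\nabla F$, and $J\le4\ln\rho_G/\ln\rho_F$.
\end{theorem}
\begin{proof}
Lemma \ref{metric}(ii) applies to all the weights that occur, and each $G$-step starts with $\beta=\rho\alpha$. The proof of Theorem \ref{main} therefore carries over once \eqref{S} is verified for the $F$-steps.

These steps have $\theta=\rho^{1/J}\ge\tilde\rho$. Hence $\ell\ge-\sigma_F^2/(3L_G)$ and $B\succeq\frac2{3L_G}A^TA$. In the $j$th $F$-step of an iteration, $\omega=\theta^{2j-1}/\rho\in[\rho/\theta,\theta/\rho]$, and so
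\begin{equation}\label{omega}
\frac{(1-\omega)^2}\omega\le\frac\theta\rho\Big(1-\frac\rho\theta\Big)^2\le\frac{\theta(1-\rho)^2}\rho .
\end{equation}

A singular value decomposition of $A$ splits $S$ into independent parts. The parts on $\ker A$ and $\ker A^T$ are nonnegative because $B\succeq0$ and $\nu\ge0$. A singular value $\sigma>0$ contributes the form with matrix
\[
\begin{pmatrix}b+\gamma b^2&\sigma\big(\gamma b+\frac{1-\omega}2\big)\\[2pt]\sigma\big(\gamma b+\frac{1-\omega}2\big)&\gamma\sigma^2+\omega\nu\end{pmatrix},\qquad b=\ell+\frac{\sigma^2}{L_G}\ge\frac{2\sigma^2}{3L_G}.
\]
Its diagonal is positive, and its determinant equals
\[\omega b\big(\gamma\sigma^2+\nu(1+\gamma b)\big)-\tfrac14\sigma^2(1-\omega)^2 .\]
We have $\ell+1/\gamma\ge L_F$ by \eqref{phichi}. Also $\sigma\ge\sigma_G$ and $\gamma L_F\ge\chi(\theta)\ge3\theta/4$. With \eqref{phirho}, these facts give
\[
\gamma\sigma^2+\nu(1+\gamma b)=\frac{\gamma L_G}{\Delta_G}\Big(\sigma^2+\mu_G\big(\ell+\tfrac1\gamma\big)\Big)\ge\gamma L_FL_G\,\varphi(\rho)\ge\frac{3L_G}8\cdot\frac{\theta(1-\rho)^2}\rho .
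\]
The determinant is thus at least $\frac{\sigma^2}4\big(\omega\theta(1-\rho)^2/\rho-(1-\omega)^2\big)$, which is nonnegative by \eqref{omega}. This proves \eqref{S}.

To bound $J$, note that $-\ln\varphi^{-1}(a)=\frac12\ln(1+a)+\operatorname{arsinh}\sqrt a$. This function of $a\ge0$ is increasing, concave and zero at $0$. Since $\varphi(\tilde\rho)\ge\varphi(\rho_F)/3$, we get $-\ln\tilde\rho\ge-\frac13\ln\rho_F$. Hence $J\le1+3\ln\rho_G/\ln\rho_F\le4\ln\rho_G/\ln\rho_F$.
\end{proof}

\section{Lower bounds and simultaneous primal-dual methods}\label{sec3}

In this section a method is any deterministic procedure that knows $A$ and the four constants. A call to $F$ or $G$ returns the value and the gradient at a chosen point. No linear span condition is imposed.

Write vectors of $(\R^r)^{N+1}$ in blocks, $\xi=(\xi_0,\dots,\xi_N)$. A convex $1$-smooth function $f$ on this space is called a \emph{chain} if, for each $0\le k\le N$, the condition $\xi_k=\dots=\xi_N=0$ implies that the blocks of $\nabla f(\xi)$ with index greater than $k$ vanish. For $\theta\in(0,1)$, define the unit vector $h\in\R^{N+1}$ by
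\[h_j=\sqrt{1-\theta^2}\,\theta^j\quad(0\le j<N),\qquad h_N=\theta^N,\]
and write $h\otimes v=(h_0v,\dots,h_Nv)$.

The following construction adapts that of \citet{Drori2022}, whose chains have scalar blocks. Vector blocks allow the prescribed gradient to make an angle with the prescribed point, which we need in Theorem \ref{sim}(ii).

\begin{lemma}\label{chain}
Let $u,v\in\R^r$ satisfy $\Phi_\theta(u,v)=0$ and $\ip uv\ge0$. Then there is a chain $f$ with $\nabla f(h\otimes v)=-h\otimes u$. The hypotheses hold in particular when $u=\varphi(\theta)v$.
\end{lemma}
\begin{proof}
The last claim is immediate from \eqref{Phi}. Put $c=1-\theta^2$, $\tau=u+v$ and $s=\frac12(u+c\tau)$. The hypotheses say that $\|s\|^2=\ip u\tau\ge\|u\|^2$. Since $c\tau=2s-u$, it follows that
\[
\Psi:=\ip\tau{cs-u}=\ip s{s-u}\ge0 .
\]
Let $g_i=-(h_0u,\dots,h_{i-1}u,h_is,0,\dots,0)$ for $0\le i<N$, and let $g_N=-h\otimes u$. From $\sum_{j<i}h_j^2=1-\theta^{2i}$ we get
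\begin{equation}\label{gi}
-\ip{h\otimes\tau}{g_i}=\ip\tau u+\theta^{2i}\Psi\quad(i<N),\qquad-\ip{h\otimes\tau}{g_N}=\ip\tau u .
\end{equation}
Let $C_k$ be the convex hull of $g_0,\dots,g_k$, and define
\[
f(\xi)=\max_{g\in C_N}\big\{\ip g{\xi-h\otimes\tau}-\tfrac12\|g\|^2\big\}.
\]
Then $f$ is convex, and $\nabla f(\xi)$ is the projection of $\xi-h\otimes\tau$ onto $C_N$. Thus $f$ is $1$-smooth and $\nabla f(h\otimes v)=g_N$.

Suppose that $\xi_k=\dots=\xi_N=0$ with $k<N$, and let $g$ be the projection of $\xi-h\otimes\tau$ onto $C_k$. Its block $k$ is $-th_ks$ for some $t\in[0,1]$, and its later blocks vanish. For $i>k$, the vector $g_i-g_k$ vanishes before block $k$, and its block $k$ is $h_k(s-u)$. Using first the projection inequality at $g_k$ and then \eqref{gi}, we obtain
\begin{align*}
\ip{\xi-h\otimes\tau-g}{g_i-g}&\le\ip{\xi-h\otimes\tau-g}{g_i-g_k}\\
&\le(\theta^{2k+2}-\theta^{2k})\Psi+th_k^2\Psi=(t-1)h_k^2\Psi\le0 .
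\end{align*}
For $i\le k$ the left side is nonpositive by the choice of $g$. Hence $g$ is also the projection onto $C_N$. So $\nabla f(\xi)=g$, and $f$ is a chain.
\end{proof}

We also need the classical resisting oracle argument \citep{NemirovskiYudin1983,Carmon2020}, in the following form.

\begin{lemma}\label{resist}
Fix finitely many chains on $(\R^r)^{N+1}$. In each of $N$ rounds, a deterministic procedure submits points of $\R^n$ and receives the values and gradients there of $f(V^T\cdot)$ for each of these chains $f$. It then outputs some points. Suppose that at most $Q$ points are submitted or output in total, and let $X\subset\R^n$ be a subspace with $\dim X\ge r(N+1)+Q$. Then there is $V=[V_0,\dots,V_N]$, with $V_j\in\R^{n\times r}$ and orthonormal columns in $X$, such that $V_N^Ta=0$ for every output $a$.
\end{lemma}
\begin{proof}
Number the rounds $0,\dots,N-1$, and treat the outputs as round $N$. Once the points of round $k$ are submitted, choose the columns of $V_k$ in $X$, orthogonal to all earlier columns and to all points seen so far. The dimension bound permits this. A point $a$ of round $k$ then satisfies $V_j^Ta=0$ for all $j\ge k$, however the later blocks are chosen by this rule. By the chain property, $f(V^Ta)$ and $V\nabla f(V^Ta)$ depend only on $V_0,\dots,V_k$. The answers can thus be given at once, and they agree with the final $V$.
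\end{proof}

The first lower bound is in essence that of \citet{Drori2022}, applied to the primal function with a quadratic $G$. Theorems \ref{main} and \ref{sep} show that a general unknown $G$ does not worsen its rate.

\begin{theorem}\label{lower}
Let $\lambda_1\le\dots\le\lambda_n$ be the eigenvalues of $A^TA$, let $2N+3\le n$, and suppose that
\[
\theta:=1-\sqrt{\frac{\mu_FL_G+\lambda_{2N+3}}{L_FL_G+\lambda_1}}>0 .
\]
Let $G=\frac{L_G}2\|\cdot\|^2$. For every method that calls $F$ at most $N$ times, there is an $F$ as in Assumption \ref{ass} for which $\|x^*\|=1$, $\|y^*\|^2\le\lambda_{2N+3}/L_G^2$, and the output $(x,y)$ satisfies
\[
\|x-x^*\|^2\ge\theta^{2N},\qquad\cL(x,y^*)-\cL(x^*,y)\ge\tfrac{\delta_F}2\theta^{2N}.
\]
If $\lambda_{2N+3}=\lambda_1$, then $\theta=\rho_F$. The symmetric statement holds for calls to $G$.
\end{theorem}
\begin{proof}
Let $X$ be spanned by orthonormal eigenvectors for $\lambda_1,\dots,\lambda_{2N+3}$. Put $\mu'=\mu_F+\lambda_{2N+3}/L_G$ and $L'=L_F+\lambda_1/L_G$. Then $\mu'<L'$ and $\varphi(\theta)=\mu'/(L'-\mu')$. Let $R$ equal $\mu'\I_n-A^TA/L_G$ on $X$ and $\mu_F\I_n$ on $X^\perp$. Take the chain $f$ of Lemma \ref{chain} with $r=1$ and $(u,v)=(\varphi(\theta),1)$. For $V$ with orthonormal columns in $X$, set
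\[
F(x)=\tfrac12R[x]+(L'-\mu')f(V^Tx).
\]
Since $\mu_F\I_n\preceq R\preceq(\mu'-\lambda_1/L_G)\I_n$, this function is $\mu_F$-strongly convex and $L_F$-smooth. The pair $x^*=Vh$, $y^*=Ax^*/L_G$ satisfies \eqref{kkt}, because
\[\nabla F(x^*)+A^Ty^*=\mu'x^*-(L'-\mu')\varphi(\theta)x^*=0 .\]

Let $M=\mu_F\I_n+A^TA/L_G\succeq\delta_F\I_n$, and regard $\hat x=M^{-1}(\mu_Fx+A^Ty)$ as a second output next to $x$. Lemma \ref{resist} with $Q=N+2$ gives $V$ with $V_N^Tx=V_N^T\hat x=0$. Since $V_N^Tx^*=\theta^N$, both $x$ and $\hat x$ are at distance at least $\theta^N$ from $x^*$.

Finally, $M(\hat x-x^*)=\mu_F(x-x^*)+A^T(y-y^*)$. Taking the inner product with $\hat x-x^*$ and applying the Cauchy--Schwarz inequality gives
\[
\delta_F\theta^{2N}\le M[\hat x-x^*]\le\mu_F\|x-x^*\|^2+L_G\|y-y^*\|^2 .
\]
The present $G$ is $L_G$-strongly convex, so by \eqref{gap} the right side is at most twice the gap.
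\end{proof}

As usual for such bounds, the dimension must be large compared with $N$. Replacing $A$ by $A\otimes\I_j$ achieves this without changing the set of singular values.

\begin{corollary}\label{cor}
Fix $A$ and the constants in Assumption \ref{ass}. Consider all problems \eqref{prob} with coupling $A\otimes\I_j$, $j\ge1$, and $\|z^*\|\le1$. The least number of calls to $F$ with which a deterministic method can guarantee $\|z-z^*\|^2\le\varepsilon$ on this class is
\[
\frac{\ln(1/\varepsilon)}{2\ln(1/\rho_F)}+\bigO(1)\qquad(\varepsilon\to0).
\]
The same formula holds with $\rho_G$ for the calls to $G$, and with $\rho_*$ for the larger of the two counts. All three statements also hold for the primal-dual gap.
\end{corollary}
\begin{proof}
The upper bounds follow from Theorems \ref{main} and \ref{sep}, started at the origin. For the lower bounds use Theorem \ref{lower} with $j\ge2N+3$. There $\|z^*\|$ is bounded independently of $N$. Replacing $F$ and $G$ by $t^2F(\cdot/t)$ and $t^2G(\cdot/t)$, for a fixed small $t>0$, brings the instance into the class and multiplies both errors by $t^2$.
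\end{proof}

Algorithm \ref{alg} uses the new gradient of $F$ to choose the next query to $G$. Call a method \emph{simultaneous} if in each round it chooses one point for $F$ and one for $G$ before seeing either answer. The method of \citet{HeFang2025} is of this kind. The next theorem shows that no method of this kind can reproduce Theorem \ref{main}.

\begin{theorem}\label{sim}
Let $A=\sigma\I_n$ with $\sigma>0$ and $n\ge4N+3$, and consider any simultaneous method with $N$ rounds and output $(x,y)$.
\begin{itemize}
\item[(i)] Suppose without loss of generality that $\rho_F\ge\rho_G$. Let $\theta_1\in(0,1)$ solve
\[\varphi(\theta)\Delta_F=\mu_F+\frac{\sigma^2}{L_G+\varphi(\theta)\Delta_G}.\]
Then $\theta_1>\rho_*$, and $\|x-x^*\|^2\ge\theta_1^{2N}$ on some instance with $\|x^*\|=1$ and $\|y^*\|\le\sigma/L_G$.
\item[(ii)] Suppose that $\mu_F=\mu_G=\mu$ and $L_F=L_G=L$, and put $\Delta=L-\mu$. Let $\theta_2\in(0,1)$ solve
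\begin{equation}\label{theta2}
\varphi(\theta)\Delta=\mu+\frac{\sigma^2}{L+\Delta/(\theta(2+\theta))}.
\end{equation}
Then $\theta_2>\rho_*$, and $\|x-x^*\|^2\ge\theta_2^{2N}$ on some instance with $\|x^*\|=\|y^*\|=1$.
\end{itemize}
The factor in (ii) is exact. For these constants and every square $A$ with smallest singular value $\sigma$, there is a simultaneous method with $P[z_k-z^*]\le D_0\theta_2^{2k}$ after $k+1$ rounds.
\end{theorem}
\begin{proof}
In both equations the left side decreases from $+\infty$ to $0$, and the right side is positive, bounded and increasing. Each therefore has a unique root. The right sides are less than $\delta_F$, so the roots exceed $\rho_F=\rho_*$ by \eqref{phirho}.

(i) Let $\theta=\theta_1$, $\varphi=\varphi(\theta)$ and $t=\sigma/(L_G+\varphi\Delta_G)$. Take chains $f_F$ and $f_G$ from Lemma \ref{chain}, with $r=1$ and $(u,v)=(\varphi,1)$ and $(\varphi t,t)$, respectively. Set
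\[
F(x)=\tfrac{\mu_F}2\|x\|^2+\Delta_Ff_F(V^Tx),\qquad G(y)=\tfrac{L_G}2\|y\|^2-\Delta_Gf_G(V^Ty).
\]
These functions satisfy Assumption \ref{ass}. For $x^*=Vh$ and $y^*=tx^*$,
\[
\nabla F(x^*)=(\mu_F-\varphi\Delta_F)x^*=-\sigma y^*,\qquad\nabla G(y^*)=(L_G+\varphi\Delta_G)y^*=\sigma x^*,
\]
so this pair is the saddle point. Lemma \ref{resist} with $X=\R^n$ and $Q=2N+1$ gives $V$ with $V_N^Tx=0$. Hence $\|x-x^*\|\ge\theta^N$.

(ii) Let $\theta=\theta_2$, $\ell=\mu-\varphi(\theta)\Delta$ and $\gamma=\chi(\theta)/\Delta$. By \eqref{phichi}, equation \eqref{theta2} says that $\ell(\ell+1/\gamma)+\sigma^2=0$, that is,
\begin{equation}\label{root}
\ell+\gamma(\ell^2+\sigma^2)=0 .
\end{equation}
Let $v_F,v_G$ be an orthonormal basis of $\R^2$, and put
\[u_F=(\mu v_F+\sigma v_G)/\Delta,\qquad u_G=(\mu v_G-\sigma v_F)/\Delta .\]
Both pairs $(u_F,v_F)$ and $(u_G,v_G)$ have inner product $\mu/\Delta\ge0$. By \eqref{Phi} and \eqref{root}, both have $\Phi_\theta=(\ell+\gamma(\ell^2+\sigma^2))/\Delta=0$. With the corresponding chains, set
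\[
F(x)=\tfrac\mu2\|x\|^2+\Delta f_F(V^Tx),\qquad G(y)=\tfrac\mu2\|y\|^2+\Delta f_G(V^Ty).
\]
For $x^*=V(h\otimes v_F)$ and $y^*=V(h\otimes v_G)$ we get $\nabla F(x^*)=-\sigma y^*$ and $\nabla G(y^*)=\sigma x^*$. Lemma \ref{resist} with $r=2$ and $Q=2N+1$ again gives $\|x-x^*\|\ge\theta^N$.

For the matching method, keep $\theta=\theta_2$ and initialize as in Algorithm \ref{alg}, but with $\alpha=\beta=1$. In each round compute $\bar x^+,d_F$ from \eqref{Fstep} and $\bar y^+,d_G$ from \eqref{Gstep}, using the same $z$. Divide both weights by $\theta^2$ and set
\[
z^+=z-\tfrac1\Delta P^{-1}W^Td,\qquad W=\begin{pmatrix}W_F\\W_G\end{pmatrix},\quad d=\begin{pmatrix}d_F\\d_G\end{pmatrix}.
\]
When \eqref{PW} is added to its symmetric counterpart, the cross terms cancel. By \eqref{root},
\[
\tfrac1\theta\Big(P[z]-\tfrac1\Delta\|Wz\|^2\Big)=(\ell+\gamma\ell^2)\|z\|^2+\gamma\big(\|Ax\|^2+\|A^Ty\|^2\big)\ge0 .
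\]
Thus \eqref{half2} holds with $H=\alpha^+P$ and with $W,d$ in place of $W_F,d_F$. Adding \eqref{half1} and its symmetric counterpart shows that $\cE$ does not increase. By \eqref{init}, $\theta^{-2k}P[z_k-z^*]\le\cE_k\le\cE_0\le D_0$.
\end{proof}

\section{Numerical examples}\label{sec4}

The figures below are values of the proved worst-case factors. They are not measurements from runs.

\emph{Example 1.} Let $L_F=L_G=1$ and $\mu_F=\mu_G=\mu$, and let $A$ be square with smallest singular value $\sigma$. Table \ref{tab2} lists the factor by which each bound on the squared error shrinks per pair of gradient evaluations. In the second row, the exponent of Theorem \ref{main} is about $21$ times that of \eqref{HF}.

\begin{table}[h]
\centering
\caption{Convergence factors in Example 1}\label{tab2}
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{cccccc}
\hline
$\mu$&$\sigma$&He--Fang, $\rho_0$&Uncoupled TMM, $\rho_0^2$&Simultaneous, $\theta_2^2$&Algorithm \ref{alg}, $\rho_*^2$\\\hline
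$10^{-2}$&$0.1$&$0.900$&$0.810$&$0.756$&$0.738$\\
$10^{-4}$&$0.1$&$0.990$&$0.980$&$0.836$&$0.810$\\
$10^{-2}$&$1$&$0.900$&$0.810$&$0.173$&$0.084$\\
$0$&$1$&none&none&$0.177$&$0.086$\\\hline
\end{tabular}
\end{table}

\emph{Example 2.} In the same setting let $\mu=0$, so that all the curvature comes from the coupling. Then
\[
\rho_*=1-\frac\sigma{\sqrt{1+\sigma^2}},\qquad(1-\theta_2^2)^2=\sigma^2\theta_2^2(4-\theta_2^2).
\]
As $\sigma\to0$, we have $1-\rho_*\sim\sigma$ and $1-\theta_2\sim\frac{\sqrt3}2\sigma$. As $\sigma\to\infty$, we have $\rho_*\sim1/(2\sigma^2)$ and $\theta_2\sim1/(2\sigma)$. In these two limits the best simultaneous method needs, respectively, $2/\sqrt3$ times and twice as many gradients as Algorithm \ref{alg}.

\section{Conclusion and perspective}\label{sec5}

With a known coupling matrix, the optimal dimension-independent factor for problem \eqref{prob} is $\rho_*^2$. It depends on $A$ only through $\lambda_{\min}(A^TA)$ and $\lambda_{\min}(AA^T)$, and it is attained by alternating triple momentum steps with staggered weights. Strong convexity is not required when the coupling supplies the missing curvature. Simultaneous methods cannot attain this factor in general.

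Several questions remain open. Corollary \ref{cor} treats each gradient count separately, and we do not know whether one method can attain both leading terms for general $A$ when $\rho_F\ne\rho_G$. We have determined the exact simultaneous rate only for equal constants, and our lower bounds concern deterministic methods. Finally, Algorithm \ref{alg} solves linear systems involving $A$, as the method of He and Fang does. It would be useful to keep its gradient count while matching the number of matrix-vector products of \citet{Borodich2025}.

\begin{thebibliography}{99}\small

\bibitem[Borodich et al.(2025)]{Borodich2025} E. Borodich, A. Gasnikov, D. Kovalev. On linear convergence in smooth convex-concave bilinearly-coupled saddle-point optimization: lower bounds and optimal algorithms. \emph{ICML}, PMLR 267:5045--5100, 2025.

\bibitem[Carmon et al.(2020)]{Carmon2020} Y. Carmon, J. C. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 184, 2020.

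\bibitem[Cyrus et al.(2018)]{Cyrus2018} S. Cyrus, B. Hu, B. Van Scoy, L. Lessard. A robust accelerated optimization algorithm for strongly convex functions. \emph{American Control Conference}, 2018.

\bibitem[Drori and Taylor(2022)]{Drori2022} Y. Drori, A. Taylor. On the oracle complexity of smooth strongly convex minimization. \emph{Journal of Complexity}, 68, 2022.

\bibitem[Du et al.(2017)]{Du2017} S. S. Du, J. Chen, L. Li, L. Xiao, D. Zhou. Stochastic variance reduction methods for policy evaluation. \emph{ICML}, 2017.

\bibitem[Du and Hu(2019)]{DuHu2019} S. S. Du, W. Hu. Linear convergence of the primal-dual gradient method for convex-concave saddle point problems without strong convexity. \emph{AISTATS}, 2019.

\bibitem[Gramlich et al.(2022)]{Gramlich2022} D. Gramlich, C. Ebenbauer, C. W. Scherer. Synthesis of accelerated gradient algorithms for optimization and saddle point problems using Lyapunov functions and LMIs. \emph{Systems \& Control Letters}, 165, 2022.

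\bibitem[He and Fang(2025)]{HeFang2025} X. He, Y.-P. Fang. Nesterov acceleration for strongly convex-strongly concave bilinear saddle point problems: discrete and continuous-time approaches. arXiv:2509.08258, 2025.

\bibitem[Kovalev et al.(2022)]{Kovalev2022} D. Kovalev, A. Gasnikov, P. Richt\'arik. Accelerated primal-dual gradient method for smooth and convex-concave saddle-point problems with bilinear coupling. \emph{NeurIPS}, 2022.

\bibitem[Lee et al.(2024)]{LeeChoYun2024} J. Lee, H. Cho, C. Yun. Fundamental benefit of alternating updates in minimax optimization. arXiv:2402.10475, 2024.

\bibitem[Lee et al.(2026)]{LeeRyuYun2026} J. Lee, E. K. Ryu, C. Yun. Nesterov acceleration with operator decomposition. arXiv:2604.11105, 2026.

\bibitem[Lessard et al.(2016)]{Lessard2016} L. Lessard, B. Recht, A. Packard. Analysis and design of optimization algorithms via integral quadratic constraints. \emph{SIAM Journal on Optimization}, 26, 2016.

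\bibitem[Li and Grigas(2026)]{LiGrigas2026} M. Li, P. Grigas. Direct spectral acceleration of first-order methods for saddle point problems with bilinear coupling. arXiv:2602.23727, 2026.

\bibitem[Nemirovski and Yudin(1983)]{NemirovskiYudin1983} A. S. Nemirovski, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem[Nesterov(2004)]{Nesterov2004} Y. Nesterov. \emph{Introductory Lectures on Convex Optimization}. Kluwer, 2004.

\bibitem[Ozaslan et al.(2025)]{Ozaslan2025} I. K. Ozaslan, W. Wu, J. Chen, T. T. Georgiou, M. R. Jovanovi\'c. Automated algorithm design for convex optimization problems with linear equality constraints. arXiv:2509.20746, 2025.

\bibitem[Taylor and Drori(2023)]{Taylor2023} A. Taylor, Y. Drori. An optimal gradient method for smooth strongly convex minimization. \emph{Mathematical Programming}, 199, 2023.

\bibitem[Thekumparampil et al.(2022)]{Thekumparampil2022} K. K. Thekumparampil, N. He, S. Oh. Lifted primal-dual method for bilinearly coupled smooth minimax optimization. \emph{AISTATS}, 2022.

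\bibitem[Upadhyaya et al.(2026)]{Upadhyaya2026} M. Upadhyaya, D. Berg Thomsen, A. Dieuleveut, A. B. Taylor. An optimal first-order method for smooth and strongly convex composite optimization and its stationary limit. arXiv:2605.22929, 2026.

\bibitem[Van Scoy et al.(2018)]{VanScoy2018} B. Van Scoy, R. A. Freeman, K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. \emph{IEEE Control Systems Letters}, 2(1):49--54, 2018.

\bibitem[Zhang et al.(2022)]{Zhang2022} J. Zhang, M. Hong, S. Zhang. On lower iteration complexity bounds for the convex concave saddle point problems. \emph{Mathematical Programming}, 194, 2022.

\end{thebibliography}

\end{document}
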